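# Asymptotically Optimal Virtual Deadlines for Uniprocessor EDF with Many Criticality Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-criticality sporadic tasks on one processor are often scheduled by EDF, with one virtual deadline for each task and criticality mode. Demand-based tests for this scheme accept fewer task sets as the number $M$ of criticality levels grows. We determine how much of the worst-case loss is due to the tests and how much to the scheduler. The measure is the speed needed, with the best virtual deadlines, for systems in which each level is separately feasible at unit speed.

For constrained deadlines, the single-mode test of Ekberg and Yi needs speed exactly $M$, and the multi-mode test of Gu and Easwaran needs at least $M/2$. The scheduler itself needs $(1+o(1))\sqrt M$ as $M\to\infty$, and $(\frac12+o(1))\sqrt M$ if deadlines are implicit. Explicit virtual deadlines attain both constants. No deterministic online scheduler whose job priorities change only at mode switches has smaller constants.

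## 1. Introduction

A real-time system must finish its computations within given deadlines, and any proof that it does so rests on bounds for their execution times. These bounds become more conservative as the required assurance rises. In the mixed-criticality (MC) model of Vestal [2007], each task therefore has one execution budget for every assurance level up to its own. In the usual run-time scheme, an overrun moves the system to a higher mode and the least critical tasks are dropped.

EDF has to prepare for such a switch by running critical jobs early. EDF-VD [Baruah et al. 2012b] does this by shortening their deadlines with a common factor. Baruah et al. [2015] extend it to many levels and give speedup bounds for up to 13 levels. Ekberg and Yi [2012; 2014] allow a separate virtual deadline for each task and mode, and verify the modes one at a time with a single-mode (SM) demand bound function. Easwaran [2013] analyzes the two modes of a dual-criticality system together. Gu and Easwaran [2020] obtain a multi-mode (MM) test for any number of levels. It examines two consecutive modes, since enumerating all switch instants would take time exponential in the number of levels.

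In their experiments, even the MM test loses ground as levels are added. Gu and Easwaran suggest that a deadline may offer too little room for so many virtual deadlines. This raises the question studied here: *does the scheduler run out of room, or does the test waste it by forgetting the earlier modes?*

Both happen, at different rates. At speed $s$, a test with a short memory can use up a fraction of order $1/s$ of a deadline per level. The scheduler needs only about $1/s^2$.

**Contribution:** All results concern a preemptive uniprocessor and systems whose levels are separately feasible at unit speed. Deadlines are constrained unless stated otherwise.

- With the best virtual deadlines, the SM test has speedup factor exactly $M$, and the MM test has speedup factor at least $\lceil M/2\rceil$. The lower bounds use task sets that plain EDF schedules at unit speed.
- EDF with per-mode virtual deadlines has speedup factor $(1+o(1))\sqrt M$, and $(\frac12+o(1))\sqrt M$ for implicit deadlines. A simpler assignment gives a factor below $4\sqrt M$ for every $M$. The matching lower bounds hold for every deterministic online scheduler that fixes job priorities between mode switches.
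- Among tests that examine $k$ consecutive modes and summarize the past by the Ekberg–Yi carry-over bound, the best possible speedup factor is $\Theta(M/k+\sqrt M)$.

**Other Related Work:** The closest asymptotic result is due to Baruah et al. [2012a]. For finite job sets, their OCBP algorithm has speedup factor $\Theta(M/\ln M)$, which is optimal if a single priority order is used throughout. Our results show what is gained when the order may change at mode switches. We know of no earlier sublinear bound for EDF with virtual deadlines.

The term *fixed priority per mode* is taken from Socci et al. [2013]. This class also contains the schemes of Baruah et al. [2011; 2013]. Zhang et al. [2014] give another analysis of EDF-VD across mode switches, and Picard et al. [2024] give exact tests by state-space exploration. Agrawal et al. [2026] find the optimal speedup for many levels in the semi-clairvoyant model, where a job reveals its level on arrival.

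Section 2 gives the model, and Section 3 recalls the existing tests. Section 4 studies tests that examine $k$ modes. Section 5 presents the asymptotically optimal assignment, and Section 6 constructs the matching worst-case task sets.

## 2. Task and Scheduling Model

### 2.1 MC Task Model

A system with $M\ge2$ levels is a finite set of tasks $\tau_i=(T_i,C_i,D_i,L_i)$. Here $T_i$ is the minimum separation between releases, $D_i$ is the relative deadline, and $L_i\le M$ is the criticality. The budgets satisfy
$$0<C_i^1\le\dots\le C_i^{L_i}\le D_i\le T_i .$$
Deadlines are *implicit* if $D_i=T_i$ for all $i$. A job released at $r$ has *window* $[r,r+D_i]$ and needs at most $C_i^{L_i}$ units of work. The processor supplies $s\ge1$ units of work per time unit. We omit the task index when it is clear.

### 2.2 Mode Switch

The system starts in mode 1. If a job has received $C^m$ units in mode $m$ and does not complete, the mode becomes $m+1$ and the tasks of criticality $m$ are dropped. Equal consecutive budgets can cause several switches at one instant. An idle processor returns to mode 1, so it suffices to study one busy period, which we call a *run*. A scheduler is *correct* if no job is ever pending after the end of its window.

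An *assignment* consists of virtual deadlines $D_i^1\le\dots\le D_i^{L_i}\le D_i$ with $D_i^m\ge C_i^m/s$. In mode $m$, a job has absolute virtual deadline $d=r+D^m$, and its *distance* at time $t$ is $y=d-t$. EDF runs a pending job of least distance, and breaks ties by task index.

We view a run as a sequence of *steps*. A step is a release, a completion, a switch, or an *execution step*. The last is an interval of positive length in which one job runs and nothing else happens. We cut execution steps whenever a virtual deadline is reached.

A *miss* occurs if an execution step begins while a pending job has distance 0. Up to the first miss, all distances are nonnegative. If no run has a miss, EDF is correct.

### 2.3 Demand and Speedup

For a set $\Gamma$ of tasks of criticality at least $m$, the *level-$m$ load* is
$$\sup_{e>0}\ \frac1e\sum_{\tau_i\in\Gamma}\left(\left\lfloor\frac{e-D_i}{T_i}\right\rfloor+1\right)C_i^m .$$
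For implicit deadlines it equals the utilization $\sum_\Gamma C_i^m/T_i$. Counting jobs gives the following standard fact [Baruah et al. 1990].

**Lemma 2.1.** *Suppose $\Gamma$ has level-$m$ load at most $a$. Then the jobs of $\Gamma$ whose windows lie in an interval of length $e$ have total level-$m$ budget at most $ae$.*

A system is *level-feasible* if, for each $m$, the tasks with $L_i\ge m$ have level-$m$ load at most 1. This is the usual necessary condition for correct scheduling at unit speed.

**Definition 2.2.** The speedup factor $\sigma(M)$ is the infimum of the speeds at which every level-feasible system with $M$ levels has an assignment under which EDF is correct. We define $\sigma^{\rm imp}(M)$ in the same way for implicit deadlines. The speedup factor of a test is defined by requiring an assignment that the test accepts.

## 3. Background: Existing DBF Based Tests for MC Task Systems

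Both tests summarize the past by an observation of Ekberg and Yi [2012]. If virtual deadlines are guaranteed in mode $m$, then a job pending in that mode satisfies the *carry-over bound*
$$0\le C^m-(\text{work received})\le s\,y. \tag{1}$$

The tests are stated for unit speed and integer parameters. To apply them at speed $s$, we divide the budgets by $s$ and rescale time. We let $e$ range over all interval lengths, since the published cut-offs serve only to skip inequalities that cannot fail. In mode 1, both tests use the ordinary demand bound function with deadlines $D_i^1$.

### 3.1 The SM Test

For $m\ge2$, the SM test requires $\sum_{L_i\ge m}dbf_{SM}(\tau_i,e,m)\le e$ for all $e$. With $G=D_i^m-D_i^{m-1}$,
$$dbf_{SM}(\tau_i,e,m)=\left(1+\left\lfloor\frac{e-G}{T_i}\right\rfloor\right)C_i^m-done .\tag{2}$$
Here $done=\max\{0,C_i^{m-1}+G-(e\bmod T_i)\}$ if $G\le e\bmod T_i<D_i^m$, and $done=0$ otherwise. In particular,
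$$dbf_{SM}(\tau_i,e,m)\ge C_i^m\quad\text{if }e\ge D_i^m-D_i^{m-1}+C_i^{m-1}.\tag{3}$$

### 3.2 The MM Test

Gu and Easwaran [2020] let mode $m-1$ begin at time 0 and mode $m$ at time $S_m$. Their test requires $\sum_i dbf_{MM}(\tau_i,S_m,e,m)\le e$ for all $1\le S_m\le e$.

We need only one property of this nonnegative function. For $L_i\ge m\ge3$, it is a maximum over three release patterns. One pattern has a job whose virtual deadline for mode $m-2$ is at time $C_i^{m-2}$. Their Appendix A.1 charges this job in full under the following conditions:
$$dbf_{MM}(\tau_i,S_m,e,m)\ge C_i^m\quad\text{if }S_m\le C_i^{m-2}\text{ and }e\ge D_i^m-D_i^{m-2}+C_i^{m-2}.\tag{4}$$

Their tuning procedure, IMPT, combines the two tests. Wherever the SM inequality fails at a length $e$, it requires a family of MM inequalities instead. This family includes the one with the same $e$ and $S_m=0$.

## 4. $k$-Mode Tests for MC Task Systems

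To separate the effect of a short memory from other sources of pessimism, we consider an ideal test that analyzes $k$ modes exactly.

**Definition 4.1.** Let $m>k$. A *$k$-mode scenario for mode $m$* begins at time 0 with the switch out of mode $m-k$. Before this switch, each task may have one pending job, released no later than 0 and subject only to (1) for mode $m-k$. The scenario then follows the rules of a run, and all its releases respect the minimum separations.

An assignment is *$k$-mode safe* if no run has a miss and, for each $m>k$, no scenario for mode $m$ has its first miss in mode $m$. We write $\sigma_k(M)$ for the speedup factor of the test that accepts exactly the $k$-mode safe assignments.

Clearly $\sigma(M)\le\sigma_k(M)$.

### 4.1 The Cost of a Short Memory

Gu and Easwaran give a two-task system that worst-case reservation schedules but the SM test rejects. The next theorem shows that this defect grows linearly with $M$ for any fixed number of examined modes.

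**Theorem 4.2.** *We have $\sigma_k(M)\ge\lceil M/k\rceil$. The SM test has speedup factor at least $M$. The MM test and IMPT have speedup factor at least $\lceil M/2\rceil$. For implicit deadlines, half of each bound holds.*

*Proof.* Take $N$ tasks with $L_i=M$, $T_i=N$, $D_i=i$, and all budgets equal to 1. The load is 1 at every level. Let $q=\lceil M/k\rceil-1$, where $k=1$ for SM and $k=2$ for MM and IMPT. For an assignment accepted at speed $s$, put
$$G_i^0=D_i^1,\qquad G_i^j=D_i^{jk+1}-D_i^{(j-1)k+1}\quad(1\le j\le q).$$
We claim that, for each $j$ and $\rho$, the $\rho$-th smallest value $G$ among $G_1^j,\dots,G_N^j$ is at least $(\rho-1)/s$. For $j=0$ this follows from a simultaneous release in mode 1. Now let $j\ge1$, $m=jk+1$ and $e=G+1/s$.

*The published tests.* By (3) or (4), the $\rho$ tasks with the smallest values contribute at least $\rho/s$ to the demand at length $e$. For IMPT, both sums are at least $\rho/s$, because $D_i^m-D_i^{m-1}\le G_i^j$. Acceptance gives $\rho/s\le e$, as claimed.

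*The ideal test.* Add a trigger task with $L=M$, $D=T=1$ and $C^p=\eta\lceil p/k\rceil$ at level $p$, where $\eta>0$ is small. Consider the following scenario for mode $m$. Each original task has an unexecuted job at distance $1/s$, and the trigger has just exhausted $C^{m-k}$. All these jobs satisfy (1).

The trigger overruns and causes $k$ switches at time 0. The original jobs then use their full budgets, and no further switch occurs. The job of $\tau_i$ now has virtual deadline $G_i^j+1/s$, so safety again gives $\rho/s\le e$. The trigger raises the loads by at most $M\eta$. Rescaling the budgets to restore level-feasibility costs a factor that tends to 1 as $\eta\to0$.

Summing the claim over $j$ and $\rho$ gives
$$(q+1)\frac{N(N-1)}{2s}\le\sum_iD_i=\frac{N(N+1)}2 .$$
Let $N\to\infty$. For implicit deadlines take $D_i=N$, which changes the right side to $N^2$. ∎

### 4.2 A Banded Assignment

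Divide the levels into consecutive *bands* of $h$ levels, the last possibly shorter. Number them $1,\dots,q+1$, where $q=\lceil M/h\rceil-1$, and choose $0<\delta\le1/(q+1)$. For a mode $m$ in band $j$, set
$$D_i^m=\begin{cases}D_i&\text{if $L_i$ is in band $j$},\\ j\delta D_i&\text{if $L_i$ is in a later band}.\end{cases}$$
With two bands, this is the uniform scaling of EDF-VD [Baruah et al. 2015].

**Theorem 4.3.** *For a level-feasible system, the banded assignment is $k$-mode safe for every $k\ge h$ at speed*
$$s=\frac1\delta+\frac{h-1}{1-q\delta}.$$
*For $h=1$ and $\delta=1/M$, the SM test accepts it at speed $M$.*

*Proof.* The assignment is admissible because $\delta\ge1/s$. Suppose a first miss occurs at time $t$, in a mode $m$ of band $j$. Let $S$ be the time at which band $j$ was entered. A $k$-mode scenario for mode $m$ contains that switch, since $k\ge h$. Virtual deadlines do not change within the band.

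Let $t_0\ge S$ be the least time such that only jobs with $d\le t$ run in $(t_0,t)$, and put $e=t-t_0$. Consider these jobs together with the job that misses. Their budgets $C^{\min\{L,m\}}$ sum to more than $se$. Each of them satisfies
$$r+(j-1)\delta D\ge t_0,\qquad r+j\delta D\le t. \tag{5}$$
For the first inequality, either $r\ge t_0$, or $t_0=S$ and the job had nonnegative distance just before the band was entered. The second follows from $d\le t$ and $j\delta\le1$.

By (5), $D\le e/\delta$. All the windows therefore lie in
$$\big[\,t_0-(j-1)e,\ \ t+(1-j\delta)e/\delta\,\big],$$
which has length $e/\delta$. By Lemma 2.1, the jobs with $L\ge m$ contribute at most $e/\delta$.

A job with $L<m$ has its criticality in band $j$, so $r+D\le t$. With (5), this gives $D\le e'$, where $e'=e/(1-(j-1)\delta)$, and its window lies in $[t-e',t]$. There are at most $h-1$ such criticalities, and each contributes at most $e'\le e/(1-q\delta)$. The total is at most $se$, a contradiction.

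Finally, let $h=1$, $\delta=1/M$ and $D_i^0=0$. The first term of (2) is the total budget of a legal job sequence with $r+D_i^{m-1}\ge0$ and $r+D_i^m\le e$. For $m=1$ it is the ordinary demand bound function. These jobs satisfy (5) with $j=m$, $t_0=0$ and $t=e$. Hence the total SM demand is at most $Me$ units of work. ∎

**Corollary 4.4.** *The SM test has speedup factor exactly $M$, and $\sigma_1(M)=M$. For $2\le h<M$ and $k\ge h$,*
$$\sigma_k(M)\le\Big(\sqrt{\lceil M/h\rceil-1}+\sqrt{h-1}\Big)^2 .$$
*In particular, $\sigma(M)\le\sigma_k(M)<4\sqrt M$ whenever $k\ge\sqrt M$.*

*Proof.* The first sentence combines the two theorems. For the displayed bound, take $1/\delta=q+\sqrt{q(h-1)}$. For the last, take $h=\lceil\sqrt M\rceil$, or $h=1$ if $M=2$. ∎

## 5. Virtual Deadline Assignment

We now reduce the constant 4 to its optimal value.

**Theorem 5.1.** *Let $n\ge8$ be an integer, $\varepsilon=1/n$ and $M\ge900\,n^{26}$. Consider a level-feasible system with $M$ levels. Put $\kappa=(1+\varepsilon)^2/4$ if its deadlines are implicit and $\kappa=1$ otherwise, and let*
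$$v=\sqrt{\frac{\kappa M}{1-4\varepsilon}} .$$
*At speed $s=(1+7\varepsilon)v$, the assignment of Section 5.1 is $k$-mode safe for every $k\ge n^3v$. In particular, EDF is correct.*

The intuition for $\kappa=1$ is as follows. A job with relative deadline $D$ may wait for about $D$ units of work from comparable jobs that survive many switches. It should therefore keep a distance of about $D/s$. At that distance, each mode can insert about $D/s$ units of work from tasks that are about to be dropped, and this takes time $D/s^2$. Its virtual deadline should thus advance by $D/s^2$ per mode, which is affordable if $s^2\ge M$.

### 5.1 The Assignment

Note that $v>\sqrt M/2\ge15n^{13}$. Put $\mu=n^{-4}$ and $Q=n^5$, and fix a multiple $H$ of $Q$ with $5n^2v\le H\le n^3v$. Starting from level 1, divide the levels into *bands* of $H$ levels and into *blocks* of $Q$ levels. The last band and the last block may be shorter.

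In mode $m$, a task with $L_i\ge m$ is *near* if $L_i$ lies in the band of $m$, and *far* otherwise. A near task is *final* if $L_i$ lies in the block of $m$. The same words apply to its jobs.

Each level $m$ receives two load bounds $a_m$ and $b_m$. If deadlines are implicit, let $u_m$ be the level-$m$ utilization of the far tasks, and set
$$a_m=\varepsilon\max\{1,\lceil u_m/\varepsilon\rceil\},\qquad b_m=1+\varepsilon-a_m .$$
Otherwise set $a_m=b_m=1$. A *stage* is a maximal sequence of consecutive levels in one band with the same pair $(a_m,b_m)$.

Let $\nu_m$ be the number of stages that begin at or below level $m$, and let $\nu'_m$ be the number of these that lie in the band of $m$. Let $m'\in\{1,\dots,H\}$ be the position of $m$ in its band. Define
$$\varphi_m=\frac{\kappa m}{v^2}+\frac{\nu_m}{v},\qquad \psi_m=1-3\varepsilon+\mu\left(\frac{m'}v+\nu'_m\right).$$
The assignment is $D_i^m=x_i^mD_i$, with the following factors.

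| Status of $\tau_i$ in mode $m$ | $x_i^m$ |
|---|---|
| far | $\varphi_m$ |
| near, not final | $\psi_m$ |
| final, $m<L_i$ | $\psi_m+\varepsilon$ |
| $m=L_i$ | $1$ |

No search is needed. For $\kappa=1$, the factors do not even depend on the budgets or periods.

Within a stage with pair $(a,b)$, define the *threshold* of a job as
$$\theta=\begin{cases}aD/v&\text{if it is far},\\ \mu D&\text{if it is near}.\end{cases}$$
It is constant throughout the stage and is used only in the analysis.

**Lemma 5.2.** *The factors are nondecreasing in $m$ and lie in $[1/v,1]$. In a stage with pair $(a,b)$, the following hold.*

1. *We have $0<a,b\le1$. At every level of the stage, the far tasks have load at most $a$ and the near tasks have load at most $b$.*
2. *A newly released job has $y\ge\theta$.*
3. *The switch into the stage increases the distance of every surviving job by at least $\theta$.*
4. *Every switch within the stage increases it by at least $b\theta/v$.*
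5. *The switch at which a job becomes final increases its distance by at least $\varepsilon D$. Final jobs have factor at least $1-2\varepsilon$.*
6. *The factor $\varphi_m$ varies by at most $\varepsilon$ over the stage.*

The proof is in Appendix A.1.

### 5.2 Characterizing the Interval Before a Miss

The busy-interval argument of Theorem 4.3 compares every job with one fixed deadline. Here virtual deadlines move at every switch, so we compare with a moving deadline that is found by a backward scan.

**Lemma 5.3.** *Suppose a first miss occurs at time $t$ in mode $m_1$, either in a run or in a $k$-mode scenario for mode $m_1$ with $k\ge H$. Let $(a,b)$ be the pair of the stage of $m_1$. Then there is a busy interval $[t_0,t]$, of length $\ell$, whose modes $m_0,\dots,m_1$ all lie in this stage. There are also numbers*
$$Y=Y_{m_0}\ge Y_{m_0+1}\ge\dots\ge Y_{m_1}>0$$
*with two properties.*

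*(i) Whenever a job runs in this interval in mode $p$, it has $\theta\le Y_p$ and $0\le y\le Y_p$.*

*(ii) With $X=\sum_{p=m_0+1}^{m_1}Y_p$,*
$$vY+bX\le v\ell. \tag{6}$$

*Proof.* We undo the steps one at a time, starting at the miss. We maintain a pending job, the *leader*, whose distance is below its threshold. Initially the leader is the job that misses, with $y=0$.

*Execution step.* By the EDF rule, the running job has distance at most that of the leader. If it has a larger threshold, it becomes the leader, and this preserves $y<\theta$. We then move backward through the step, so the leader's distance grows at rate 1. We stop the scan as soon as this distance equals the leader's threshold.

*Release or completion.* A step that concerns another job does not affect the leader. The step cannot be the leader's completion, since the leader is pending. It cannot be the leader's release, by Lemma 5.2(2).

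*Switch.* The leader had nonnegative distance before the switch and has $y<\theta$ after it. By Lemma 5.2(3), this is not the switch into the stage. By Lemma 5.2(4), undoing it lowers the leader's distance by at least $b\theta/v$.

The scan must stop. A run contains the release of every job, and a scenario with $k\ge H$ contains the switch into the stage. Let $t_0$ and $m_0$ be the time and mode at which it stops. A leader is pending throughout $[t_0,t]$, so the processor is busy.

Let $Y_p$ be the leader's threshold when the scan leaves mode $p$ or stops in it. This threshold never decreases during the scan, which gives the ordering and (i).

During the scan, the leader's distance goes from 0 to $Y$. Moving back in time adds $\ell$ to it in total, and a change of leader never increases it. Undoing the switch into mode $p$ subtracts at least $bY_p/v$. Hence $Y\le\ell-bX/v$, which is (6). ∎

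### 5.3 Bounding the Work in the Interval

**Lemma 5.4.** *In the interval of Lemma 5.3, let $W_1$, $W_2$ and $W_3$ be the work done on jobs while they are far, near but not final, and final, respectively. Then*
$$\begin{aligned}
W_1&\le(1+\varepsilon)\,vY+2\ell,\\
W_2&\le2\varepsilon\, bX+(1+4n^4)\,\ell,\\
W_3&\le(1+4\varepsilon)\,bX+(5n^5+14n^{12})\,\ell .
\end{aligned}$$

The proof is in Appendix A.2.

*Proof of Theorem 5.1.* The assignment is admissible by Lemma 5.2, since $s\ge v$. Suppose it is not $k$-mode safe. As $k\ge H$, Lemma 5.3 applies, and $\ell\ge Y>0$. The processor is busy in the interval, so Lemma 5.4 and (6) give
$$s\ell=W_1+W_2+W_3\le(1+6\varepsilon)(vY+bX)+15n^{12}\ell\le(1+6\varepsilon)v\ell+15n^{12}\ell .$$
Since $15n^{12}<\varepsilon v$, this contradicts $s=(1+7\varepsilon)v$. ∎

## 6. Worst-Case Evaluation

We next show that no better test or tuning method can improve the leading constants of Theorem 5.1.

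A scheduler has *fixed priorities per mode* if it always runs the pending job of highest priority, and the relative order of two pending jobs changes only at mode switches. The order may depend on the task system and on the whole past. We assume that the scheduler is deterministic and online: it knows neither future releases nor the actual execution requirements of pending jobs. EDF with any assignment is such a scheduler.

**Theorem 6.1.** *If $1\le s<\frac12(1+\sqrt{4M-3})$, there is a level-feasible system with $M$ levels and $M+1$ tasks for which no such scheduler is correct at speed $s$. If $1\le s<\frac12(1+\sqrt M)$, there is one with implicit deadlines.*

For $M=2$, the first bound is the golden ratio, known from the dual-criticality example of Baruah et al. [2012a].

### 6.1 Task Set Construction

The system has one long task $\tau_0$ and one short task for each level.

| Task | $L_i$ | $D_i$ | Budgets |
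|---|---|---|---|
| $\tau_0$ | $M$ | $1$ | $c_0$ at every level |
| $\tau_j$, $1\le j\le M$ | $j$ | $P$ | $\eta$ below level $j$, and $c$ at level $j$ |

We set $T_0=1$ and choose the other parameters as follows.

- *Constrained deadlines:* $T_j=1$, $c=P$, $c_0=1-P$, and $\frac{s-1}{M-1}<P<\frac1s$.
- *Implicit deadlines:* $T_j=P$, $c=P/2$, $c_0=1/2$, and $\frac{2s-1}{M}<P<\frac1{2s-1}$.

The hypotheses on $s$ say exactly that these ranges for $P$ are nonempty. In both cases,
$$c_0+c>sP,\qquad c_0+Mc>s. \tag{7}$$

At level $m$, the pair $\{\tau_0,\tau_m\}$ has load 1. For implicit deadlines this is its utilization. In the other case, its demand at length $e$ is $\lfloor e\rfloor$, plus $P$ if $e-\lfloor e\rfloor\ge P$. The remaining tasks add at most $M\eta/P$ to the load.

Divide all budgets by $1+M\eta/P$, keeping their names. The system is now level-feasible. For small enough $\eta$, we have $\eta<c$ and (7) still holds.

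*Proof of Theorem 6.1.* Release a job $J_0$ of $\tau_0$ and a job $J_1$ of $\tau_1$ at time 0. Every job will need its largest budget. Whenever $J_j$ completes with $j<M$ and $J_0$ has not yet run, release a job $J_{j+1}$ of $\tau_{j+1}$. After receiving $\eta$ units, this job causes the switch to mode $j+1$.

Suppose $J_0$ is ever ranked above the pending job $J_j$, and consider the first such moment. No further job is released. The order cannot change while $J_0$ runs, because $J_0$ causes no switch. So $J_j$ completes no earlier than $(c_0+c)/s>P$ after its release. The mode never exceeds $j$, so $J_j$ is not dropped and violates its deadline.

Otherwise $J_1,\dots,J_M$ all complete before $J_0$ starts. Then $J_0$ completes at time $(Mc+c_0)/s>1$, after its deadline. ∎

*Discussion:* The implicit-deadline system can be scheduled online at speed arbitrarily close to 1 if processor sharing is allowed. Serve $\tau_0$ at rate $1/2$. Serve $\tau_j$ at rate $\sqrt\eta$ in modes below $j$, and at rate $c/(P-\sqrt\eta)$ in mode $j$. Within time $\sqrt\eta$ of its release, a job of $\tau_j$ has completed or the mode is at least $j$. All required deadlines are therefore met, and the total rate tends to 1 as $\eta\to0$. The loss on this system is thus caused by the priority rule, and not by a lack of clairvoyance.

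### 6.2 Comparison of the Bounds

**Corollary 6.2.** *As $M\to\infty$,*
$$\sigma(M)=\big(1+O(M^{-1/26})\big)\sqrt M,\qquad \sigma^{\rm imp}(M)=\big(\tfrac12+O(M^{-1/26})\big)\sqrt M .$$
*Moreover, $\sigma_k(M)=\Theta(M/k+\sqrt M)$ uniformly in $k$, and*
$$\sigma_k(M)=\begin{cases}(1+o(1))\,M/k&\text{if }k/\sqrt M\to0,\\ (1+o(1))\sqrt M&\text{if }k/\sqrt M\to\infty.\end{cases}$$

*Proof.* All lower bounds follow from Theorems 4.2 and 6.1 and from $\sigma_k\ge\sigma$. For the first two upper bounds, apply Theorem 5.1 with $n=\lfloor(M/900)^{1/26}\rfloor$. Corollary 4.4 gives the uniform bound and the case $k/\sqrt M\to0$, with $h=k$ when $k<\sqrt M$. For the last case, apply Theorem 5.1 with $n\to\infty$ slowly enough that $900n^{26}\le M$ and $n^3v\le k$. ∎

The table lists the non-asymptotic bounds for constrained deadlines.

| $M$ | SM test, exact | MM and IMPT, at least | Banded assignment, at most | Any assignment, at least |
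|---|---|---|---|---|
| 5 | 5 | 3 | 5 | 2.56 |
| 25 | 25 | 13 | 16 | 5.42 |
| 100 | 100 | 50 | 36 | 10.46 |

## 7. Conclusions

In the worst case, EDF with per-mode virtual deadlines supports $(1+o(1))s^2$ criticality levels at a large speed $s$. With implicit deadlines it supports $(4+o(1))s^2$. No other deterministic online scheduler with fixed priorities per mode does asymptotically better. The SM and MM tests can guarantee only $O(s)$ levels, however well the deadlines are tuned. For tests based on the carry-over bound (1), examining on the order of $\sqrt M$ modes is necessary and sufficient to close this gap up to a constant factor.

These are worst-case results, and they do not predict acceptance ratios on random task sets. The lower bounds apply to every $M$. The banded assignment improves on the factor $M$ only beyond the five levels common in current standards, and Theorem 5.1 requires extremely large $M$. We have not determined $\sigma(M)$ exactly for small $M$, nor the leading constant of $\sigma_k(M)$ when $k$ is proportional to $\sqrt M$. Theorem 6.1 places no limit on schedulers that reorder jobs between mode switches.

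## A. Appendix

### A.1 Proof of Lemma 5.2

*Load bounds.* If $a_m=b_m=1$, item 1 is level-feasibility, each band is one stage, and $ab=\kappa$.

For implicit deadlines, $a_m\in\{\varepsilon,2\varepsilon,\dots,1\}$ and $a_m-\varepsilon\le u_m\le a_m$. The near tasks have utilization at most $1-u_m\le b_m$, which proves item 1. Also $a_mb_m\le(1+\varepsilon)^2/4=\kappa$. The set of far tasks is fixed within a band, so $u_m$ is nondecreasing there. Each band therefore has at most $n$ stages.

*Ranges.* Since $M\le4v^2$ and $H\ge5n^2v$,
$$\nu_m\le n\left(\frac MH+1\right)\le\frac{4v}{5n}+n\le\varepsilon v .$$
Moreover, $\kappa M/v^2=1-4\varepsilon$, $\mu H/v\le\varepsilon$ and $\mu n\le\varepsilon$. It follows that
$$1/v\le\varphi_m\le1-3\varepsilon,\qquad 1-3\varepsilon+\mu\le\psi_m\le1-\varepsilon. \tag{8}$$
This gives the range of the factors, item 2, and the second sentence of item 5.

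*Increments.* At the switch into a stage, the factor of a job that stays far grows by at least $1/v\ge a/v$. A job that stays near remains in the same band, and its factor grows by at least $\mu$. The factor of a job that changes from far to near grows by at least $\mu$, by (8). This proves item 3.

Within a stage, far factors grow by $\kappa/v^2\ge ab/v^2$ per switch. Near factors grow by at least $\mu/v\ge b\mu/v$. This proves item 4, and monotonicity follows from items 3 and 4.

A job that becomes final in mode $m$ had factor at most $\psi_m$ before the switch and has at least $\psi_m+\varepsilon$ after it. This completes item 5. Finally, $\varphi_m$ varies by at most $\kappa H/v^2\le n^3/v\le\varepsilon$ within a stage. ∎

### A.2 Proof of Lemma 5.4

By (6), $Y\le\ell$. Throughout, "runs" means runs within the interval of Lemma 5.3. We apply Lemma 2.1 with the loads of Lemma 5.2(1).

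**Far jobs.** A far job that runs has $D\le z$, where $z=vY/a$. If it runs in mode $p$, its virtual deadline $d=r+\varphi_pD$ lies in $[t_0,t+Y]$. Its window therefore lies in
$$\big[\,t_0-\varphi_{m_1}z,\ \ t+Y+(1-\varphi_{m_0})z\,\big].$$
By Lemma 5.2(6), this interval has length at most $2\ell+(1+\varepsilon)z$. Every far job has $L>m_1$ and has received at most $C^{m_1}$ units. Hence
$$W_1\le a\big(2\ell+(1+\varepsilon)z\big)\le2\ell+(1+\varepsilon)vY.$$

**Notation for near jobs.** Number the blocks that meet $\{m_0,\dots,m_1\}$ as $0,1,2,\dots$. Let block $j$ occupy the part $[t_j,t_j+\ell_j]$ of the interval, so that $\sum_j\ell_j=\ell$. Let $Z_j=Y_p$, where $p$ is the first mode of block $j$ with $p\ge m_0$.

The sequence $Z_j$ is nonincreasing. For $j\ge2$, $Z_j$ is at most the average of $Y_p$ over the $Q$ modes of block $j-1$. Thus
$$\sum_jZ_j\le2Y+X/Q. \tag{9}$$

A near job that runs in block $j$ has $D\le Z_j/\mu$, and its window contains the instant at which it runs. So all these windows lie in one interval of length
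$$\ell_j+2Z_j/\mu. \tag{10}$$

**Near jobs that are not final.** Such jobs are not dropped during the block. Apply Lemma 2.1 at the last level of the block that is at most $m_1$. Their work in block $j$ is at most $b(\ell_j+2Z_j/\mu)$. By (9) and $\mu Q=n$,
$$W_2\le\ell+\frac{2b}\mu\Big(2Y+\frac XQ\Big)\le(1+4n^4)\ell+2\varepsilon bX .$$

**Final jobs.** Call block $j\ge1$ *bad* if some job runs in it as a final job and was released before $t_j-\varepsilon Z_j$. Call block 0 bad as well. We first show that
$$\sum_{j\text{ bad}}Z_j\le7n^3\ell. \tag{11}$$

For each bad $j\ge1$, choose such a job $K_j$ and an execution step of block $j$ in which it runs. Let $d_j$ be its virtual deadline in that step. Then
$$t_j\le d_j\le t_j+\ell_j+Z_j,$$
and the relative deadline of $K_j$ exceeds $\varepsilon Z_j$.

Suppose $1\le i<j$ are bad and $t_j-t_i\le\varepsilon Z_j$. Then $K_j$ was already pending in the chosen step of $K_i$. By the EDF rule, its virtual deadline at that time was at least $d_i$. It became final only later, on entering block $j$. By Lemma 5.2(5),
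$$d_j\ge d_i+\varepsilon^2Z_j. \tag{12}$$

For $g\ge0$, put $w_g=2^{-g}Y$, and let group $g$ consist of the bad blocks $j\ge1$ with $w_g/2<Z_j\le w_g$. The start times of a nonempty group span an interval $I_g$. Since $Z_j$ is nonincreasing, these intervals have disjoint interiors, and $\sum_g|I_g|\le\ell$.

Cover $I_g$ by at most $1+2|I_g|/(\varepsilon w_g)$ closed pieces of length $\varepsilon w_g/2$. Suppose the blocks $j_1<\dots<j_\rho$ of group $g$ start in one piece, with $\rho\ge2$. By (12), each of the deadlines $d_{j_2},\dots,d_{j_\rho}$ exceeds its predecessor by at least $\varepsilon^2w_g/2$. On the other hand, $d_{j_1}\ge t_{j_1}$ and $d_{j_{\rho-1}}\le t_{j_\rho}+w_g$. Therefore
$$(\rho-2)\,\varepsilon^2w_g/2\le(1+\varepsilon/2)\,w_g ,$$
and so $\rho\le2n^2+n+2\le3n^2$. Summing over pieces and groups, and adding block 0, gives
$$\sum_{j\text{ bad}}Z_j\le Y+\sum_g3n^2\big(w_g+2n|I_g|\big)\le(1+6n^2+6n^3)\,\ell\le7n^3\ell .$$
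This proves (11).

Now let block $j$ not be bad, and put $A=t_j-\varepsilon Z_j$. A final job that runs in it has $r\ge A$, a factor $x\in[1-2\varepsilon,1]$, and a virtual deadline $d=r+xD\le t_j+\ell_j+Z_j$. Since $\varepsilon\le1/8$,
$$r+D-A\le\frac{d-A}{x}\le\frac{\ell_j+(1+\varepsilon)Z_j}{1-2\varepsilon}\le2\ell_j+(1+4\varepsilon)Z_j .$$
All these windows thus lie in one interval of length $2\ell_j+(1+4\varepsilon)Z_j$. In a bad block we use (10) instead.

Apply Lemma 2.1 separately to each of the at most $Q$ modes of every block. With (9) and (11), we obtain
$$\begin{aligned}
W_3&\le Qb\sum_j\big(2\ell_j+(1+4\varepsilon)Z_j\big)+\frac{2Q}\mu\sum_{j\text{ bad}}Z_j\\
&\le2Q\ell+(1+4\varepsilon)(2QY+bX)+14n^{12}\ell\\
&\le(1+4\varepsilon)\,bX+(5n^5+14n^{12})\,\ell .
\end{aligned}$$
This completes the proof. ∎
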